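# Time-Varying Inner Loops in SARAH: Divergence without Averaging and a Sharp Step Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tune-free versions of SARAH choose a new step size and inner loop length in every outer loop. This work determines how freely these choices can be made for smooth convex losses with condition number $\kappa$. With uniform or weighted averaging, every step size below $1/(2L)$ is safe, whatever the sequence of lengths. When each outer loop starts from the last iterate, the largest safe step size is $\Theta\big(1/(L\sqrt{\ln\kappa})\big)$. In particular, for arbitrarily small $a>0$, we construct strongly convex losses and a periodic sequence of lengths for which SARAH with step size $a/L$ diverges exponentially in expectation. On the same problem, holding the length at any one of these values gives linear convergence. The matching convergence result rests on a potential that combines Moreau envelopes at many scales.

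## 1 Introduction

We consider the empirical risk minimization problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i\in[n]}f_i(x), \tag{1}$$

where the losses $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu$. SVRG (Johnson and Zhang, 2013) and SARAH (Nguyen et al., 2017) solve (1) at a linear rate. Both alternate a full gradient computation with an inner loop of $m$ stochastic updates of step size $\eta$. The rule that selects the starting point of the next outer loop is called *averaging*. Implementations usually take the last iterate (L-Avg).

To avoid a grid search, Tan et al. (2016) let $\eta$ change across outer loops by the Barzilai-Borwein (BB) rule. Li, Wang and Giannakis (2019) also let the length change, through $m^s=c/(\mu\eta^s)$, and introduced a weighted averaging (W-Avg). They argued from upper bounds and experiments that averaging affects performance. Their length rule needs $\mu$, so one would like to replace $\mu$ by a running estimate, or to adapt $m^s$ in some other way. This raises two questions. Can a poor sequence of lengths destroy convergence? And does the answer depend on the averaging?

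The guarantees we know of leave both questions open. The rates of Nguyen et al. (2017), Li, Ma and Giannakis (2019), and Li, Wang and Giannakis (2019) allow $\eta=\Theta(1/L)$, but every inner loop must have $m=\Omega(\kappa)$. The nonconvex analysis of Nguyen et al. (2019) handles short loops with L-Avg, but needs $\eta=O(1/(L\sqrt m))$. If the lengths range up to $\kappa$, this means a common step size of $O(1/(L\sqrt\kappa))$. Condat and Richtárik (2025) prove linear convergence of loopless SARAH for every $\eta<1/L$, with a restart probability that stays fixed.

Our contributions are as follows.

- With uniform averaging or W-Avg, the expected squared gradient norm contracts for every $\eta<1/(2L)$, however the lengths are chosen (Theorem 1).
- With L-Avg, a step size of order $1/(L\sqrt{\ln\kappa})$ is safe for all sequences of lengths. If the products $\eta^sm^s$ stay within a factor $R$ of each other, $\kappa$ can be replaced by $\min\{\kappa,R\}$ (Theorem 2).
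- Our main result is a divergent example showing that this threshold is sharp, in both $\kappa$ and $R$, up to an absolute constant (Theorem 3).

The last iterate of a subgradient method is known to lose logarithmic factors in its rate (Shamir and Zhang, 2013; Harvey et al., 2019; Kornowski and Shamir, 2026). Here the losses are smooth, and convergence itself is lost. The failure comes from switching among stable iterations, a phenomenon familiar in control (Liberzon, 2003).

**Notation.** Norms are Euclidean, $t_+:=\max\{t,0\}$, and $B_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants.

## 2 Preliminaries

### 2.1 Basic Assumptions

**Assumption 1.** Every $f_i$ is convex with $L$-Lipschitz gradient.

**Assumption 2.** The average $f$ is $\mu$-strongly convex.

**Assumption 3.** Every $f_i$ is $\mu$-strongly convex.

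Our convergence results use Assumptions 1 and 2. The divergent example also satisfies the stronger Assumption 3.

### 2.2 Recap of SARAH

Outer loop $s$ has a step size $\eta^s$, a length $m^s$, and a probability vector $p^s$. These may depend on everything that happened in earlier outer loops. Dropping the superscript, the loop sets $x_0=\tilde x^{s-1}$ and $v_0=\nabla f(x_0)$, and iterates

$$x_{k}=x_{k-1}-\eta v_{k-1},\qquad v_k=v_{k-1}+\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-1}),\qquad k=1,\dots,m,$$

with independent uniform $i_k\in[n]$. The vector $v_m$ is used only in the analysis. The loop returns $\tilde x^s=x_k$ with probability $p_k$. We call $T^s:=\eta^sm^s$ its *horizon*. Three choices of $p$ are of interest.

- **U-Avg:** $p$ is uniform on $\{0,\dots,m-1\}$.
- **W-Avg:** $p_k\propto1-(1-\mu\eta)^{m-k-1}$ for $k\le m-1$, and $p_m=0$.
- **L-Avg:** $p_m=1$. Li, Wang and Giannakis (2019) return $x_{m-1}$, which only shifts $m$ by one.

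Within a loop, expectations are conditional on its start. Write

$$g_k:=\nabla f(x_k),\quad e_k:=v_k-g_k,\quad D_k:=\|g_0\|^2-\mathbb E\|v_k\|^2,\quad M_k:=\mathbb E\|e_k\|^2,\quad U_k:=D_k+M_k,$$

and $b:=\eta L/(2-\eta L)$. The next lemma is essentially from Nguyen et al. (2017). All proofs are in the Appendix.

**Lemma 1.** *Under Assumptions 1 and 2 with $\eta\le1/L$, the errors $e_k$ form a martingale, $D_k$ and $M_k$ are nondecreasing, and*

$$M_k\le bD_k,\qquad D_k\ge\big(1-(1-\mu\eta)^k\big)\|g_0\|^2 .$$

## 3 Convergence with Time-Varying Inner Loops

### 3.1 Averaging Makes Every Length Safe

By convexity, the gradient cannot move far, on average over a loop, unless $\|v_k\|$ decreases.

**Lemma 2.** *Under Assumptions 1 and 2 with $\eta\le1/(2L)$, for $0\le r\le k\le m$,*

$$\frac1\eta\,\mathbb E B_f(x_k,x_r)+\sum_{j=r+1}^k\mathbb E\|g_j-g_r\|^2\le\sum_{j=r+1}^k(U_j-U_r).$$

**Theorem 1. (SARAH with nonincreasing weights.)** *Under Assumptions 1 and 2, if $\eta<1/(2L)$ and $p_1\ge\dots\ge p_m$, then*

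$$\mathbb E\|\nabla f(\tilde x^s)\|^2\le\Big[1-\frac{1-2\eta L}{2-\eta L}\sum_{k=1}^m p_k\big(1-(1-\mu\eta)^k\big)\Big]\|\nabla f(\tilde x^{s-1})\|^2 .$$

The factor is below one unless $p_0=1$, in which case the loop does nothing. The theorem covers U-Avg. It also covers W-Avg when the weights and lengths are computed from any estimate of $\mu$ in $(0,L]$.

### 3.2 The Last Iterate

Lemma 2 controls averages, but $g_m$ may still be far from $g_0$. To account for this, let $\hat f_t(x):=\min_y\{f(y)+\|x-y\|^2/(2t)\}$ be the Moreau envelope, and define

$$\psi_t(x):=\frac2t\big(f(x)-\hat f_t(x)\big),\qquad P_t(x):=\|\nabla f(x)\|^2-\psi_t(x).$$

Substituting $y=x-tw$ gives

$$P_t(x)=\min_w\Big\{\|\nabla f(x)-w\|^2+\frac2tB_f(x-tw,x)\Big\}. \tag{2}$$

Hence $\psi_t(x)$ and $P_t(x)$ both lie in $[0,\|\nabla f(x)\|^2]$. Informally, $P_t$ is the part of the squared gradient that descent would remove within time $t$. The next lemma shows that a late change of the gradient makes $P_t$ large.

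**Lemma 3.** *In the setting of Lemma 2, let $T=\eta m$, $U=U_m$ and $Y=\mathbb E\|g_m-g_0\|^2$. Then:*

*i) $P_t(x_0)\le3U$ for $t\le T$;*

*ii) $\mathbb E\psi_t(x_m)-\psi_t(x_0)\le3U$ for $t\ge T$;*

*iii) $Y\le C\big(1+\ln(T/t)\big)U+C\,\mathbb EP_t(x_m)$ for $t\le T$.*

Averaging $\psi_t$ over dyadic values of $t$ gives a single potential that works for all lengths. Moreau envelopes were used as potentials, at one scale, by Davis and Drusvyatskiy (2019).

**Theorem 2. (SARAH with L-Avg.)** *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, let all horizons lie in $[T_{\min},T_{\max}]$, and put $R=T_{\max}/T_{\min}\in[1,\infty]$. Suppose that*

$$\eta^s\le\frac{c_0}{L\sqrt{1+\ln\min\{\kappa,R\}}}\qquad\text{for all }s.$$

*Then there is a function $\Phi$ with $\|\nabla f\|^2\le\Phi\le2\|\nabla f\|^2$ such that, in every outer loop,*

$$\mathbb E\,\Phi(\tilde x^s)\le\Big(1-\frac18\min\{1,\mu T^s\}\Big)\Phi(\tilde x^{s-1}).$$

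The rule $m^s=c/(\mu\eta^s)$ keeps the horizon constant. With this rule, L-Avg is therefore safe for $\eta^s\le c_0/L$, whatever the value of $c$.

## 4 Divergence without Averaging

### 4.1 A Matching Lower Bound

**Theorem 3. (Divergence with L-Avg.)** *There is an absolute constant $C_0$ with the following property. For every $a\in(0,1]$ there is a periodic sequence of lengths $m^s\le e^{C_0/a^2}$, with some period $s_0$, such that the following holds for all $L>0$ and all $\kappa,n\ge e^{C_0/a^2}$.*

*There are losses $f_1,\dots,f_n$ on $\mathbb R^d$, with $d\le ne^{C_0/a^2}$, that satisfy Assumptions 1 and 3 with $\mu=L/\kappa$, and on which SARAH with L-Avg, $\eta=a/L$ and $\tilde x^0=0$ obeys*

$$\mathbb E\|\nabla f(\tilde x^{Ks_0})\|^2\ge2^K\qquad\text{for all }K\ge0 .$$

*Moreover, $\|\nabla f(\tilde x^{Ks_0})\|^2\ge4^K$ with probability at least $1-Ke^{C_0/a^2}/n$.*

Since $f(x)-\min f\ge\|\nabla f(x)\|^2/(2L)$, the expected optimality gap diverges too. For $a<\min\{c_0,1/2\}$, either of two changes restores linear convergence on this problem. One can switch to U-Avg or W-Avg (Theorem 1), or hold the length fixed (Theorem 2).

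**Corollary 1.** *Let $a^*(\kappa,R)$ be the supremum of all $a$ such that L-Avg gives $\mathbb E\|\nabla f(\tilde x^s)\|^2\to0$ for every problem under Assumptions 1 and 2 with $L/\mu=\kappa$, every starting point, every constant step size $0<\eta\le a/L$, and every sequence of lengths with $\sup_sm^s/\inf_sm^s\le R$. Then*

$$a^*(\kappa,R)=\Theta\Big(\frac1{\sqrt{1+\ln\min\{\kappa,R\}}}\Big).$$

### 4.2 How the Example Works

This subsection is an informal guide to Appendix C.

**Turning the estimate.** We have $g_m=v_m-e_m$, and $\|v_k\|$ never increases within a loop. The gradient can still grow slightly if $v_m$ points against $e_m$. Along a spiral, $v_k$ can turn through a right angle while losing only an $O(a)$ fraction of its norm. Spiraling gradient curves of convex functions appear in Daniilidis et al. (2010) and Bolte and Pauwels (2020). We need a discrete and quantitative version. Its cost is that what follows must run on a time scale shorter by a factor $e^{O(1/a)}$.

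**Amplifying the error.** One such loop multiplies the gradient norm by $1+\Omega(a)$, so $O(1/a)$ loops double it. A doubled gradient produces a doubled error, and then the next doubling needs about a quarter as many successive changes of scale. This geometric series keeps the total range of scales at $e^{O(1/a^2)}$. At the end, a gradient of norm $1$ has been converted into an error of norm at least $20$.

**Climbing.** A long inner loop follows this error uphill. The process then repeats at a larger spatial scale.

## 5 Conclusions

With nonincreasing averaging weights, SARAH tolerates any sequence of inner loop lengths at step sizes of order $1/L$. With the last iterate, the same freedom costs a factor $\Theta(\sqrt{\ln\kappa})$ in the step size. Keeping $\eta^sm^s$ constant removes this cost.

The example is a worst case: the lengths are adversarial, and $\kappa$, $n$ and $d$ are exponentially large in $1/a^2$. It diverges in expectation, and grows with high probability for a number of periods proportional to $n$. We do not claim almost sure divergence, and we have not optimized the constants.

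# Appendix

## A Properties of an Inner Loop

### A.1 Proof of Lemma 1

Let $u=v_k-v_{k-1}$. Given $i_1,\dots,i_{k-1}$, the point $x_k$ is known and $u$ has mean $g_k-g_{k-1}$. Thus $e_k$ is a martingale, and $0\le M_k-M_{k-1}\le\mathbb E\|u\|^2$.

Cocoercivity of $\nabla f_{i_k}$ gives $\|u\|^2\le-\eta L\langle u,v_{k-1}\rangle$. Therefore

$$\|v_{k-1}\|^2-\|v_k\|^2\ge-(2-\eta L)\langle u,v_{k-1}\rangle\ge\|u\|^2/b .$$

So $D_k$ is nondecreasing and $M_k\le bD_k$. By strong convexity of $f$, the conditional mean of $-\langle u,v_{k-1}\rangle$ is at least $\mu\eta\|v_{k-1}\|^2$. Hence $\mathbb E\|v_k\|^2\le(1-\mu\eta)\mathbb E\|v_{k-1}\|^2$. ∎

For $r\le k$, the martingale property gives $\mathbb E\langle g_r,e_r\rangle=\mathbb E\langle g_r,e_k\rangle$. Expanding $\|v\|^2=\|g+e\|^2$ at times $r$ and $k$ then yields

$$\mathbb E\|g_r\|^2-\mathbb E\|g_k\|^2=U_k-U_r+2\,\mathbb E\langle g_k-g_r,e_k\rangle. \tag{3}$$

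### A.2 Proof of Lemma 2

All sums run over $j=r+1,\dots,k$. Telescoping the function values gives

$$B_f(x_k,x_r)+\sum B_f(x_{j-1},x_j)=\eta\sum\langle g_r-g_j,v_{j-1}\rangle .$$

Since $g_j$ is known before $i_j$ is drawn, $\mathbb E\langle g_r-g_j,e_{j-1}\rangle=\mathbb E\langle g_r-g_j,e_j\rangle$. Together with (3), this gives

$$2\,\mathbb E\langle g_r-g_j,v_{j-1}\rangle=U_j-U_r+\mathbb E\|g_j-g_{j-1}\|^2-\mathbb E\|g_{j-1}-g_r\|^2 .$$

Combining the two identities,

$$\frac2\eta\mathbb E\Big[B_f(x_k,x_r)+\sum B_f(x_{j-1},x_j)\Big]+\sum\mathbb E\|g_j-g_r\|^2=\sum(U_j-U_r)+\mathbb E\Big[\|g_k-g_r\|^2+\sum\|g_j-g_{j-1}\|^2\Big].$$

To finish, bound the last bracket using $\|\nabla f(x)-\nabla f(y)\|^2\le2LB_f(x,y)\le B_f(x,y)/\eta$. ∎

### A.3 Proof of Lemma 3

Let $\bar g=\frac1m\sum_{j<m}\mathbb Eg_j$, so that $\mathbb Ex_m=x_0-T\bar g$. Lemma 2 and Jensen's inequality give

$$\|\bar g-g_0\|^2\le U,\qquad\mathbb EB_f(x_m,x_0)\le TU. \tag{4}$$

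i) By convexity, $B_f(x_0-t\bar g,x_0)\le(t/T)\,\mathbb EB_f(x_m,x_0)\le tU$. Take $w=\bar g$ in (2).

ii) Let $w=\nabla\hat f_t(x_0)$. Then $w=\nabla f(x_0-tw)$, so $\langle g_0-w,w\rangle\ge0$ by monotonicity. Hence

$$-\langle g_0-w,\bar g\rangle\le-\|g_0-w\|^2+\langle g_0-w,g_0-\bar g\rangle\le U/4 .$$

Convexity of $\hat f_t$ now gives

$$\mathbb E\psi_t(x_m)-\psi_t(x_0)\le\frac2t\Big(\mathbb EB_f(x_m,x_0)-T\langle g_0-w,\bar g\rangle\Big)\le3U .$$

iii) We approach the last iterate through dyadic blocks, in the spirit of the suffix argument of Shamir and Zhang (2013). Let $I_q=\{j\ge0:2^q\le m-j+1<2^{q+1}\}$, and let $I_{\bar q}$ be the block containing $0$. Put $r_{\bar q}=0$.

Given $r_{q+1}\in I_{q+1}$, apply Lemma 2 with $r=r_{q+1}$ and $k=\max I_q$. The sums have at most $3\cdot2^q=3|I_q|$ terms. So some $r_q\in I_q$ satisfies

$$\mathbb E\|g_{r_q}-g_{r_{q+1}}\|^2\le3\,(U_{\max I_q}-U_{r_{q+1}}).$$

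Each increment $U_j-U_{j-1}$ occurs in at most two of these bounds. By Cauchy–Schwarz, $\mathbb E\|g_{r_q}-g_0\|^2\le6(\bar q-q)U$.

Take the largest $q$ with $\eta(m-r_q)\le t$, which exists because $r_0=m$, and write $r=r_q$. If $q<\bar q$, then $t<\eta2^{q+2}$. Since $2^{\bar q}\le2m$, in all cases

$$\mathbb E\|g_r-g_0\|^2\le6\log_2(8T/t)\,U .$$

Lemma 2 also gives $\mathbb EB_f(x_m,x_r)\le tU$.

Let $w$ attain the minimum in (2) at $x_m$, and put $y=x_m-tw$ and $u=g_m-g_r$. The three-point identity gives

$$0\le B_f(y,x_r)=B_f(x_m,x_r)+B_f(y,x_m)-t\langle u,w\rangle .$$

Using this, (3), and $\|u\|^2=\|g_r\|^2-\|g_m\|^2+2\langle u,g_m\rangle$, we obtain

$$\mathbb E\|u\|^2\le3U+2\,\mathbb E\langle u,e_m+g_m-w\rangle+\frac2t\mathbb EB_f(y,x_m)\le7U+\frac12\mathbb E\|u\|^2+4\,\mathbb EP_t(x_m).$$

The claim follows from $Y\le2\mathbb E\|u\|^2+2\mathbb E\|g_r-g_0\|^2$. ∎

## B Proofs of Convergence

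### B.1 Proof of Theorem 1

By (3) and Young's inequality,

$$\mathbb E\|g_j\|^2-\|g_0\|^2\le-U_j+\tfrac12\mathbb E\|g_j-g_0\|^2+2M_j .$$

Summing and applying Lemmas 2 and 1 gives, for every $k\le m$,

$$\sum_{j=1}^k\big(\mathbb E\|g_j\|^2-\|g_0\|^2\big)\le\sum_{j=1}^k\frac{3M_j-D_j}2\le-\frac{1-2\eta L}{2-\eta L}\sum_{j=1}^kD_j .$$

Multiply by $p_k-p_{k+1}\ge0$, where $p_{m+1}=0$, and sum over $k$. The lower bound on $D_j$ in Lemma 1 completes the proof. ∎

### B.2 Proof of Theorem 2

Let $J=\lceil\sqrt{1+\ln\min\{\kappa,R\}}\rceil$ and $\tau=\min\{T_{\max},1/\mu\}$. Define

$$\mathcal T=\{2^{-q}\tau:0\le q<3J^2\},\qquad\Phi=\|\nabla f\|^2+\frac1{72J^2}\sum_{t\in\mathcal T}\psi_t .$$

The weights of the $\psi_t$ sum to $1/24$, so $\|\nabla f\|^2\le\Phi\le2\|\nabla f\|^2$.

Fix an outer loop, and write $D=D_m$ and $\Sigma=\sum_{t\in\mathcal T,\,t\le T}\mathbb EP_t(x_m)$. For $c_0\le1/2$ we have $U\le2D$ and $b\le2c_0/J$. By (3) and Lemma 1,

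$$\mathbb E\|g_m\|^2-\|g_0\|^2\le-D+2\sqrt{bDY}\le-\tfrac78D+8bY .$$

Parts i) and ii) of Lemma 3 then give, for every $t$,

$$\mathbb E\psi_t(x_m)-\psi_t(x_0)\le8bY+6D-\mathbf 1_{\{t\le T\}}\mathbb EP_t(x_m).$$

Consequently,

$$\mathbb E\Phi(x_m)-\Phi(x_0)\le-\tfrac58D+9bY-\frac{\Sigma}{72J^2}. \tag{5}$$

We claim that $Y\le CJD+C\Sigma/J$.

- If $T<1/L$, then (4) gives $Y\le2L\,\mathbb EB_f(x_m,x_0)\le4D$.
- If $T>1/\mu$, then $\|g_0\|^2\le2D$ by Lemma 1. Hence $Y\le3(\mathbb E\|v_m\|^2+M_m+\|g_0\|^2)\le18D$.
- Otherwise $1\le\tau/T\le\min\{\kappa,R\}\le2^{2J^2}$. So $\mathcal T$ has at least $J$ elements in $[2^{-J}T,T]$. Average Lemma 3 iii) over $J$ of them.

For small enough $c_0$, the claim makes the right side of (5) at most $-D/2$. Finally, Lemma 1 gives $D\ge(1-e^{-\mu T})\|g_0\|^2\ge\frac14\min\{1,\mu T\}\,\Phi(x_0)$. ∎

## C Proof of Divergence

By rescaling $f$ and $x$, we may assume $\eta=1$ and $L=a$. Let $N=\max\{N_0,\lceil4000/a\rceil\}$ for a large absolute constant $N_0$, and put $\varepsilon=1/N$. Other symbols are defined afresh in this appendix.

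Sections C.1–C.3 design a deterministic trajectory. Section C.4 builds losses on which SARAH follows it.

### C.1 Scripts and Gates

A *script* is a sequence of finitely supported vectors $(x_k,g_k,e_k)$ with

$$x_{k+1}=x_k-v_k,\qquad v_k:=g_k+e_k .$$

We call $v_k$ the *velocity*. The time $k$ now runs across all outer loops. A coordinate is *fresh* if $x$, $g$ and $e$ have so far vanished in it. We identify coordinates with their unit vectors. The error satisfies $e_k=e_{k-1}$, except at two kinds of times.

- At a *reset*, $e_k=0$. Resets will be the starts of outer loops.
- At a *kick* of size $\nu_u>0$, $e_k=e_{k-1}-\nu_uu$ for a fresh coordinate $u$. Both $x_k$ and $g_k$ still vanish in $u$.

Define candidate function values and Bregman gaps by $F_0=0$ and

$$F_{k+1}=F_k-\tfrac12\langle g_k+g_{k+1},v_k\rangle,\qquad B(l,j)=F_l-F_j-\langle g_j,x_l-x_j\rangle .$$

The vector $g_k$ changes only inside *gates*. These are time windows $G=[s,t]$ that overlap at most in their endpoints. To *wait* means to keep $g$ and $e$ constant.

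For a gate $G$, let $k'$ be the point of $G$ nearest to $k$, and put $g^G_k=g_{k'}-g_s$. Define $B^G$ like $B$, with $g^G$ in place of $g$ and with the same $x$ and $v$. For fixed $x$ and $v$, the gap $B$ is linear in $g$ and vanishes for constant $g$. Thus $B=\sum_GB^G$. Note that $B^G(l,j)$ depends only on the script between times $l$ and $j$.

A gate is *valid* if

$$B^G(l,j)\ge\frac1{2\varepsilon}\|g^G_l-g^G_j\|^2\qquad\text{for all }l,j. \tag{6}$$

Replacing $j$ by $j'$ changes neither side of (6), so it suffices to consider $j\in G$. For such $j$,

$$B^G(l,j)=B(l',j)+\langle g_{l'}-g_j,x_l-x_{l'}\rangle. \tag{7}$$

We use two kinds of gates. Each has an *entry condition* on the past and an *exit condition* on the future.

**Lemma 4. (Ramp.)** *Let $g_{s+r}=g_s-(r/H)\Delta$ for $0\le r\le H=t-s$, and suppose that $\langle\Delta,v_k\rangle\ge\|\Delta\|^2/(\varepsilon H)$ for $s\le k<t$. The gate is valid if*

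- *(entry) $\langle\Delta,x_l-x_s\rangle\ge0$ for $l<s$;*
- *(exit) $\langle\Delta,x_l-x_t\rangle\le0$ for $l>t$.*

*Proof.* For $l,j\in G$,

$$B(l,j)=\sum_{k=\min(l,j)}^{\max(l,j)-1}\frac{|k+\frac12-j|}H\langle\Delta,v_k\rangle\ge\frac{(l-j)^2\|\Delta\|^2}{2\varepsilon H^2},$$

which is (6). For $l\notin G$, the last term of (7) is nonnegative. ∎

**Lemma 5. (Turn.)** *Let $w_1,w_2$ be orthonormal, and suppose the projection of $v_s$ on their plane is $\gamma w_1$ with $\gamma>0$. Let $\vartheta\in(0,\pi/2]$ and $S\ge1$, and put $P=6N^2$, $\alpha=\varepsilon/P$, $\theta=\vartheta/P$.*

*There is a gate of at most $e^{O(N)}S$ steps that keeps $e$ fixed, changes $g$ only in this plane, and moves the projected velocity through the values*

$$\gamma e^{-\alpha q}\big(\cos(\theta q)\,w_1+\sin(\theta q)\,w_2\big),\qquad q=0,\dots,P .$$

*It is valid if*

- *(entry) $\langle w_1,x_l-x_s\rangle\ge0\ge\langle w_2,x_l-x_s\rangle$ for $l<s$;*
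- *(exit) the projection of $x_l-x_t$ on the plane has norm at most $\gamma S$ for $l>t$.*

*Proof.* Take $\gamma=1$ and identify the plane with $\mathbb C$. The listed values are $\zeta^q$, where $\zeta=e^{-\alpha+\mathrm i\theta}$. Put

$$\lambda=1-2\varepsilon,\qquad H=\frac8\alpha\Big(2P+\frac2\varepsilon+2S\Big).$$

In *phase* $q$, hold the value $\zeta^q$ for $\tau_q=\lceil He^{\alpha q}\lambda^{q-P}\rceil$ steps. The final time $t$ counts as part of phase $P$. Since $\lambda^{-P}=e^{O(N)}$, the duration is as claimed.

We have $\alpha=\varepsilon^3/6$ and $\theta\le\pi\varepsilon^2/12$. Hence

$$|1-\zeta|^2\le\alpha^2+\theta^2\le\varepsilon\alpha/2\le\varepsilon\operatorname{Re}(1-\zeta).$$

So every step of the gate satisfies

$$\tfrac12\langle g_k-g_{k+1},v_k\rangle\ge\frac1{2\varepsilon}\|g_k-g_{k+1}\|^2. \tag{8}$$

Let $l,j\in G$. If they are in the same phase, both sides of (6) vanish. In all cases the right side is at most $2/\varepsilon$.

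*Case $l<j$.* Here

$$B(l,j)=\frac12\sum_{k=l}^{j-1}\big(\langle g_k-g_j,v_k\rangle+\langle g_{k+1}-g_j,v_k\rangle\big).$$

All these inner products are nonnegative, because $e^{-\alpha r}\cos(\theta r)$ decreases on $[0,P]$. For adjacent phases, (8) gives (6). Otherwise a complete phase lies in between, and it contributes at least $H\alpha/8\ge2/\varepsilon$.

*Case $l>j$.* Here

$$B(l,j)=\sum_{k=j}^{l-1}\langle g_j-g_k,v_k\rangle+\frac12\sum_{k=j}^{l-1}\langle g_k-g_{k+1},v_k\rangle .$$

Let $j$ be in phase $q<P$. In phase $q+r$, the terms of the first sum equal

$$c_r=e^{-\alpha(2q+r)}\big(\cos(\theta r)-e^{-\alpha r}\big)\ge e^{-\alpha(2q+r)}\,\frac\alpha2\,r\Big(1-\frac{\varepsilon r}2\Big).$$

In particular $c_1\ge0$, so (8) again handles adjacent phases.

The partial sums of $\sum_{r\ge1}\lambda^rr(1-\varepsilon r/2)$ start at $\lambda(1-\varepsilon/2)$, increase, and then decrease to $\lambda(3-\lambda)/(16\varepsilon^2)$. All of them are therefore at least $\lambda/2$. Since $|c_r|\le2$, rounding the durations costs at most $2P$. For $1\le\bar r\le P-q$ we get

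$$\sum_{r=1}^{\bar r}\tau_{q+r}c_r\ge\frac{H\alpha}8-2P=\frac2\varepsilon+2S .$$

If $l$ is in phase $q+2$ or later, or if $l=t$, the first sum in $B(l,j)$ is a convex combination of these sums. Hence $B(l,j)\ge2/\varepsilon+2S$.

It remains to treat $l\notin G$. For $l<s$, the last term of (7) is nonnegative. For $l>t$, it is zero if $j$ is in phase $P$, and at least $-2S$ otherwise. ∎

### C.2 Converting a Gradient into a Larger Error

A *launcher with ratio $\beta$* is a finite piece of script. It acts on a unit *input* vector $p$ and on fresh coordinates, which together span its *space*. Its *output* $y$ is the normalized sum of the last $N$ coordinates it kicks. We require three properties within this space.

**(L1)** It starts with $g=p$, $e=0$, and ends with $g=\varepsilon\beta y$, $e=-\beta y$. Throughout, $\langle p,e\rangle=0$, $0\le\langle p,v\rangle\le1$, and $-\beta\le\langle y,v\rangle\le0$.

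**(L2)** Its gates are valid in every script that meets the following two conditions.

- Before the launcher, the projected velocity is a nonnegative multiple of $p$.
- After the launcher, the projected velocity is a multiple of $y$, and $\langle y,x\rangle$ never falls below its value at the end of the launcher.

**(L3)** Until the launcher ends, every coordinate $u$ that it kicks satisfies

$$0\le g_{k,u}\le\varepsilon x_{k,u}. \tag{9}$$

All vectors in a launcher can be scaled by a common positive factor. A launcher can also run alongside a constant velocity orthogonal to its space, provided that $e=0$ at its start. Its resets then leave that velocity unchanged.

**Lemma 6.** *There is a launcher with ratio $\beta\in[20,50]$ and duration $e^{O(N^2)}$.*

*Proof.* We start from a small ratio and double it repeatedly.

**A launcher with ratio $\beta_0=10\sqrt\varepsilon$.** Run a ramp with $\Delta=p/2$ and length $N$, with a kick of size $10\varepsilon$ at each of the times $s+1,\dots,s+N$. Now $e=-\beta_0y$. Then run a ramp with $\Delta=p/2-\varepsilon\beta_0y$ and length $N^3$.

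In the first ramp $\langle\Delta,v\rangle\ge1/4$. In the second, $\langle\Delta,v\rangle\ge\varepsilon(1-\varepsilon)\beta_0^2\ge\varepsilon^2$. During both, $\langle p,x\rangle$ is nonincreasing and $\langle y,x\rangle$ is nondecreasing. So Lemma 4 gives (L2). Whenever $g_u>0$, we have $g_u\le10\varepsilon^2$ and $x_u\ge10\varepsilon$, which gives (L3). Property (L1) is immediate.

**A booster.** Suppose we have a launcher with ratio $\beta\in[\beta_0,20)$ and duration $D$. Put

$$\chi=\frac{\beta^2}{1+\beta^2}\ge80\varepsilon,\qquad\sigma=\frac\chi{4\beta},\qquad\gamma=e^{-\varepsilon}\sqrt{1-\sigma^2},\qquad\nu=\frac{e^{-\varepsilon}\chi}4 .$$

Starting from $g=p$ and $e=0$, a *booster* performs seven steps.

1. Turn from $p$ toward a fresh coordinate $w$ by the angle $\arcsin\sigma$. Now $v=\gamma p+e^{-\varepsilon}\sigma w$.
2. Run the given launcher on $w$, scaled by $e^{-\varepsilon}\sigma$, with output $y$. Now $e=-\nu y$ and $v=\gamma p-(1-\varepsilon)\nu y$.
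3. Wait.
4. Run a ramp of length $N^3$ with $\Delta=(1-e^{-\varepsilon})\gamma p-(1-\varepsilon)\nu y$. Now $v=e^{-\varepsilon}\gamma p$.
5. Wait.
6. Turn from $p$ toward $y$ by $\pi/4$, and reset. Now $v=g=g_*:=e^{-2\varepsilon}\gamma(p+y)/\sqrt2+\nu y$.
7. Turn from $g_*/\|g_*\|$ toward a fresh coordinate $p'$ by $\pi/2$. Now $v=g=Ap'$, where $A=e^{-\varepsilon}\|g_*\|$.

Since $\sigma^2\le\chi/16$ and $\chi\ge80\varepsilon$,

$$\frac54\ge A\ge e^{-4\varepsilon}\Big(1-\frac\chi{16}+\frac\chi{4\sqrt2}\Big)\ge e^{-4\varepsilon}\Big(1+\frac\chi9\Big)\ge e^{\chi/20}. \tag{10}$$

Consider the velocity projected on the directions used by the booster. Assume that before the booster it is a nonnegative multiple of $p$. Assume that afterwards it lies in $[0,A]p'$ for at most $S$ steps, where $S\ge D$, and is zero from then on.

We choose the durations in reverse order. Each turn uses Lemma 5 with parameter $4(S+S')$, where $S'$ is the number of booster steps after that turn. Each wait lasts $N^3$ times the combined duration of steps 6 and 7. The booster then takes at most $e^{O(N)}S$ steps. We now check its gates.

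*Exits of the turns.* Each turn starts at projected speed at least $1/2$, and later speeds in its plane are at most $2$. The chosen parameter is therefore large enough.

*Entries.* Up to the start of step 6, $\langle p,x\rangle$ is nonincreasing and $\langle y,x\rangle$ is nondecreasing. This gives the entry conditions of steps 1, 4 and 6. For step 7, it suffices that $\langle g_*,v\rangle\ge0$ at all earlier times. This is clear when $\langle y,v\rangle\ge0$. At other times $\langle p,v\rangle\ge0.9$ and $\langle y,v\rangle\ge-1/4$, while $\langle p,g_*\rangle\ge0.6$ and $\langle y,g_*\rangle\le1$.

*The ramp.* We have $\langle\Delta,v\rangle\ge\varepsilon/2$ in steps 4 and 5, and $\langle\Delta,v\rangle\ge-1$ in steps 6 and 7. Afterwards $\langle\Delta,v\rangle=0$. So the ramp is long enough, and the wait in step 5 ensures its exit condition.

*The inner launcher and (9).* In step 3, $\langle y,x\rangle$ rises by at least $\varepsilon$ per step. It falls only in steps 6 and 7, by at most $2$ per step. From step 4 on, it therefore exceeds its value at the end of step 2 by at least $2/\varepsilon$. So the conditions in (L2) hold for the inner launcher. For a coordinate $u$ of $y$, (9) persists in step 3 because $g_u$ is constant and $x_u$ grows. Afterwards $0\le g_u\le2/\sqrt N\le\varepsilon x_u$.

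**Doubling the ratio.** Let $h$ be the least integer with $A^h\ge2$. By (10), $h\le15/\chi$. Run $h$ boosters in series and then the given launcher. Each piece takes the coordinate $p'$ of its predecessor as input, and is scaled to match.

Choose the durations backwards, giving each booster the total duration of the later pieces as its $S$. The assumptions made on each booster then hold. The result is a launcher with ratio $A^h\beta\in[2\beta,2.5\beta]$ and duration at most $e^{O(N/\chi)}D$.

Repeat until the ratio first reaches $20$. There are $O(\ln N)$ levels, and over these levels

$$\sum\frac1\chi=\sum\Big(1+\frac1{\beta^2}\Big)\le O(\ln N)+\frac4{3\beta_0^2}=O(N).$$

The final duration is thus $e^{O(N^2)}$. ∎

We record some features of this launcher, for an input that is a coordinate or a normalized sum of $N$ coordinates. Each level of the recursion rescales a gate by a factor between $\Omega(\sqrt\varepsilon)$ and $3$, and there are $O(\ln N)$ levels. The explicit values in Lemmas 4 and 5 therefore give (F1) and (F2) below.

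**(F1)** The vectors $g$ and $e$ have norm at most $N^{O(1)}$. Nonzero entries of $g$ are at least $N^{-O(\ln N)}$.

**(F2)** No gate returns to a value it has left. Distinct values of a gate differ by at least $N^{-O(\ln N)}$.

**(F3)** An input is changed by at most four gates of the piece that consumes it: steps 1, 4, 6 and 7, or the two basic ramps. The coordinates $w$ and $p'$ are also changed by the turn that creates them. The output of a launcher is changed by one gate inside that launcher, and then by steps 4, 6 and 7 if the launcher sits in a booster.

**(F4)** Every kick accompanies a step of a ramp, and is $20$ times as large as the change of $g$ in that step.

### C.3 A Growing Periodic Script

Take the launcher of Lemma 6, with ratio $\beta$ and duration $D$. Put $\rho=\sqrt{\beta/5}\in[2,4]$ and $W=DN^{C_1}$, where $C_1$ is a large absolute integer.

Start from $x_0=e_0=0$ and $g_0=y_0+\rho y_1$, where $y_0,y_1$ are two coordinates. Period $K\ge0$ begins with $e=0$ and $g=\rho^Ky_K+\rho^{K+1}y_{K+1}$. It has three parts.

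1. Run the launcher on $y_K$, scaled by $\rho^K$, and call its output $y_{K+2}$. Now $e=-5\rho^{K+2}y_{K+2}$.
2. Wait $W$ steps. Then run the *outer ramp* of $y_{K+2}$, which has length $N$ and $\Delta=-(1-5\varepsilon)\rho^{K+2}y_{K+2}$.
3. Wait $W$ steps, reset, wait $W$ more steps, and reset.

The period ends in the state required by period $K+1$. It lasts $\Pi=3W+D+N$ steps, and the resets are periodic. Let $K(k)=\lfloor k/\Pi\rfloor$ and

$$Q(l,j)=\sum_G\|g_l^G-g_j^G\|^2 .$$

We first describe the motion along $y_q$. Let $h_q=\rho^q$ and $\gamma_q(k)=\langle y_q,g_k\rangle\in[0,h_q]$. Let $\xi_q(k)$ be $\langle y_q,x_k\rangle$ minus its final value. Since $D+N\le\varepsilon W$, the values of $\xi_q$ below are correct up to $O(\varepsilon Wh_q)$. For $q=0,1$, the script starts within the fourth row.

| Stage | $\gamma_q$ | $\xi_q$ |
|---|---|---|
| Before the outer ramp of $y_q$ | at most $5\varepsilon h_q$ | $-5Wh_q$, then rises linearly to $0$ in the last $W$ steps |
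| During that ramp | in $[0,h_q]$ | $0$ |
| The next $W$ steps | $h_q$ | rises linearly to $4Wh_q$ |
| The next $W+\Pi$ steps | $h_q$ | falls linearly to $0$ |
| During the launcher with input $y_q$ | in $[0,h_q]$ | $0$ |
| Afterwards | $0$ | $0$ |

For $q\ge2$, inequality (9) persists in the coordinates of $y_q$ until its outer ramp, because $g_u$ is constant and $x_u$ grows. From then on, $x_u\ge4Wh_q/\sqrt N$ and $0\le g_u\le h_q/\sqrt N$. So (9) holds for all kicked coordinates at all times.

**Lemma 7.** *For all $l,j$, we have $B(l,j)\ge Q(l,j)/(2\varepsilon)$.*

*Proof. Case $|l-j|\le3.5W$.* We check (6) gate by gate. If a gate does not meet the interval between $l$ and $j$, both sides vanish. For any other gate, only the script within $3.5W$ steps of that gate matters.

For a launcher, the first condition in (L2) holds during the preceding $4W$ steps, or since time $0$. The second holds forever. For an outer ramp, $\langle\Delta,v\rangle\ge\|\Delta\|^2$ inside the ramp, the entry condition holds for the whole past, and the exit condition holds for the next $3.5W$ steps. Summing (6) over the gates proves the claim.

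*Case $|l-j|>3.5W$.* Let $K$ be the period of the later time. Split $B(l,j)$ into the contributions of the directions $y_q$, $q\le K+2$, and of their orthogonal complement.

In the complement, $v$ vanishes outside launchers. By (F1), its contribution is at most $DN^{O(1)}\rho^{2K}$ in absolute value. The same bound holds for $Q(l,j)/(2\varepsilon)$. For large $C_1$, both are at most $\varepsilon W\rho^{2K}$.

By the table, $\gamma_q(k)\xi_q(k)=h_q\,\xi_q(k)_++O(\varepsilon Wh_q^2)$. Up to an additive constant, the same formula gives the part of $F_k$ coming from $y_q$. So $y_q$ contributes

$$h_q\,\xi_q(l)_+-\gamma_q(j)\,\xi_q(l)+O(\varepsilon Wh_q^2). \tag{11}$$

The main term is nonnegative because $0\le\gamma_q\le h_q$.

Now consider the last outer ramp that starts at least $W/4$ steps before the later time. It belongs to some $y_q$ with $q\ge K+1$, and it starts at most $W/4+\Pi\le3.3W$ steps before that time. At the later time, therefore, $\gamma_q=h_q$ and $\xi_q\ge Wh_q/2$. The earlier time precedes the ramp by at least $W/5$ steps, so there $\gamma_q\le5\varepsilon h_q$ and $\xi_q\le-Wh_q/2$.

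In either order of $l$ and $j$, the main term of (11) is at least $Wh_q^2/4\ge W\rho^{2K}$. Hence $B(l,j)\ge(1-O(\varepsilon))W\rho^{2K}\ge Q(l,j)/(2\varepsilon)$. ∎

Say that a coordinate is *born* in the period that first uses it. For some integer $\Gamma=e^{O(N^2)}$, the script has the following properties.

**(S1)** $\|g_l-g_j\|^2\le6Q(l,j)$, since by (F3) at most six gates change any one coordinate. By (F4), the squared sizes of the kicks at times in $(\min(l,j),\max(l,j)]$ sum to at most $400\,Q(l,j)$.

**(S2)** Either $g$ is constant between $l$ and $j$, or $Q(l,j)\ge\rho^{2K}/\Gamma^2$, where $K$ is the period of the later time. Indeed, the last change of $g$ in this interval occurs in period $K$ or $K-1$, and (F2) applies to its gate.

**(S3)** Nonzero entries of $g_k$ are at least $\rho^{K(k)}/\Gamma$.

**(S4)** We have $\Pi\le\Gamma$, and at most $\Gamma$ coordinates are born in each period. A coordinate born in period $K$ is at rest after period $K+2$. Its entries in $x$, $g$ and $e$ never exceed $\Gamma\rho^K$ in absolute value.

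### C.4 Proof of Theorem 3

**Embedding the script.** Let $r=\lceil C_2\ln\Gamma\rceil$ for a large absolute constant $C_2$. Let $\mathbb R^d$ consist of $r\Gamma$ orthogonal blocks, each a copy of $\mathbb R^n$. Assign a block to every script coordinate, cyclically by period, so that coordinates born fewer than $r$ periods apart get different blocks. Let $b_{u,i}$ be the $i$th basis vector in the block of $u$.

Let $\omega=(i_1,i_2,\dots)$ be a sequence of draws, one per time step. Draws at resets are not used by the algorithm. Define a linear map $\mathcal J_\omega$ that sends a coordinate $u$ kicked at time $k$ to $b_{u,i_k}$, and every other coordinate $u$ to $b_{u,1}$. Put

$$z_k^i=-\sum_{u\text{ kicked at a time}\,\le k}\nu_u\,b_{u,i},\qquad\ell^i_{k,\omega}(X)=F_k-\langle g_k,x_k\rangle+\langle\mathcal J_\omega g_k+z_k^i,X\rangle .$$

At every time $k\ge1$ that is not a reset, these affine functions satisfy

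$$\nabla\ell^{i_k}_{k,\omega}-\nabla\ell^{i_k}_{k-1,\omega}=\mathcal J_\omega(v_k-v_{k-1}). \tag{12}$$

Call a triple $(k,\omega,X)$ *regular for $i$* if $\|X-\mathcal J_\omega x_k\|\le\rho^{K(k)-r}$ and $i$ is not among the last $r\Pi$ draws strictly before time $k$. Let $L_0=2000\varepsilon\le a/2$.

**The interpolation inequality.** We claim that any two triples $(l,\omega,X)$ and $(j,\omega',X')$ that are regular for $i$ satisfy

$$\ell^i_{l,\omega}(X)-\ell^i_{j,\omega'}(X)\ge\frac1{2L_0}\big\|\nabla\ell^i_{l,\omega}-\nabla\ell^i_{j,\omega'}\big\|^2. \tag{13}$$

Let $K$ be the period of the later time, and let $\mathcal U$ be the set of kicked coordinates on which $\mathcal J_\omega$ and $\mathcal J_{\omega'}$ differ. Put

$$Z=Q(l,j)+2\sum_{u\in\mathcal U}g_{l,u}\,g_{j,u}.$$

If $Z=0$, then between $l$ and $j$ there is no kick, $g$ is constant, and $g$ vanishes on $\mathcal U$. The two affine functions coincide, and (13) holds. Otherwise (S2) and (S3) give $Z\ge\rho^{2K}/\Gamma^2$.

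In this case we expand both sides of (13), with three simplifications.

- Replace $X$ by $\mathcal J_\omega x_l$.
- Drop inner products between distinct script coordinates that share a block. In each nonzero term of this kind, one of the two coordinates was born by period $K-r$.
- Drop the terms $\nu_ux_{l,u}\langle b_{u,i},\mathcal J_\omega u\rangle$. Such a term is nonzero only if $u$ was kicked before time $l$ with draw $i$. By regularity, $u$ was then born by period $K-r$.

By (S4) and summation of geometric series, the total error is at most $\Gamma^{O(1)}\rho^{2K-r}$, with an exponent of $\Gamma$ that does not depend on $r$. For large $C_2$, it is at most $Z/100$.

After these simplifications, Lemma 7 and (9) show that the left side of (13) is

$$B(l,j)+\sum_{u\in\mathcal U}g_{j,u}\,x_{l,u}\ge\frac Z{2\varepsilon}.$$

By (S1), the squared norm on the right side is at most

$$2\Big(\|g_l-g_j\|^2+2\sum_{u\in\mathcal U}g_{l,u}\,g_{j,u}\Big)+800\,Q(l,j)\le812Z .$$

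Restoring the errors, the left side is at least $0.49Z/\varepsilon$ and the right side is at most $813Z/(4000\varepsilon)$. This proves (13).

**The losses.** Inequality (13) is the smooth convex interpolation condition of Taylor et al. (2017) and Azagra and Mudarra (2017). We recall the short construction. Let

$$\Psi_i=\sup\Big\{\ell^i_{k,\omega}+\frac{\|\nabla\ell^i_{k,\omega}\|^2}{2L_0}\Big\},$$

where the supremum is over all triples regular for $i$. For each such triple, (13) says that its own affine function attains the supremum at $X-\nabla\ell^i_{k,\omega}/L_0$. So $\Psi_i$ is proper, closed and convex, and has subgradient $\nabla\ell^i_{k,\omega}$ at that point.

The Moreau envelope $\phi_i$ of $\Psi_i$ with parameter $1/L_0$ is therefore convex and $L_0$-smooth, and

$$\nabla\phi_i(X)=\mathcal J_\omega g_k+z_k^i\qquad\text{whenever }(k,\omega,X)\text{ is regular for }i. \tag{14}$$

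Set $f_i=\phi_i+\frac\mu2\|\cdot\|^2$ with $\mu=a/\kappa$. Since $L_0+\mu\le a$, Assumptions 1 and 3 hold.

**Running SARAH.** Start an outer loop at time $0$ and at every reset. The resulting lengths are periodic, are at most $\Pi$, and depend only on $a$. Let $s_0$ be the number of outer loops in one period. Let $X_k$ and $V_k$ be the iterates and gradient estimates of SARAH with L-Avg, started at $X_0=0$.

Let $\mathcal E_K$ be the event that each of $i_1,\dots,i_{K\Pi}$ differs from the $r\Pi+1$ draws preceding it. We show by induction that on $\mathcal E_K$,

$$\|X_k-\mathcal J_\omega x_k\|\le\rho^{K(k)-r}\qquad\text{for }k\le K\Pi. \tag{15}$$

Suppose (15) holds up to time $k$, and let $k_0\le k$ be the start of the current outer loop. For $k_0<j\le k$, the triples at times $j-1$ and $j$ are both regular for $i_j$. By (12) and (14), the SARAH recursion telescopes to

$$V_k-\mathcal J_\omega v_k=\mu X_k+\frac1n\sum_{i\in[n]}\big(\nabla\phi_i(X_{k_0})-\mathcal J_\omega g_{k_0}\big).$$

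For all but at most $r\Pi$ indices, the summand is $z^i_{k_0}$. For fixed $u$, the vectors $b_{u,i}$ are orthonormal. So these summands add up to a vector of norm at most $\sqrt n\sum_u\nu_u$, where the sum is over the kicks up to time $k_0$. Each remaining summand has norm at most $\Gamma^{O(1)}\rho^{K(k)}$, by smoothness and $\nabla\phi_i(0)=\mathcal J_\omega g_0$. Using (S4),

$$\|V_k-\mathcal J_\omega v_k\|\le\Gamma^{O(1)}\big(\mu+n^{-1/2}\big)\rho^{K(k)}. \tag{16}$$

Now $\rho^r=\Gamma^{O(1)}$ and $\Gamma=e^{O(1/a^2)}$. If $\kappa,n\ge e^{C_0/a^2}$ with $C_0$ large, summing (16) over the steps so far gives (15) at time $k+1$.

At time $K\Pi$ an outer loop starts, so $V_{K\Pi}=\nabla f(\tilde x^{Ks_0})$. Also $\|\mathcal J_\omega v_{K\Pi}\|=\rho^K\sqrt{1+\rho^2}\ge2\rho^K$. By (16),

$$\|\nabla f(\tilde x^{Ks_0})\|^2\ge\rho^{2K}\ge4^K\qquad\text{on }\mathcal E_K .$$

Finally, for large $C_0$,

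$$\mathbb P(\mathcal E_K)\ge\Big(1-\frac{r\Pi+1}n\Big)^{K\Pi}\ge\max\Big\{2^{-K},\,1-\frac{Ke^{C_0/a^2}}n\Big\}.$$

Both claims of the theorem follow. ∎

### C.5 Proof of Corollary 1

Theorem 2 gives the lower bound on $a^*$. If $\ln\min\{\kappa,R\}\ge C_0$, Theorem 3 with $a=\sqrt{C_0/\ln\min\{\kappa,R\}}$ gives the upper bound. Otherwise it suffices to note that $a^*\le2$, as the losses $f_i(x)=\frac L2\|x\|^2$ show. ∎
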